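# The Hidden Detector: How Nonlinear Networks Amplify and Escape Strong Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob, Feng, Subramonian and Kempe showed that a fixed fraction $p$ of synthetic training data puts a floor of order $p^2$ under the test error of linear models. We determine what becomes of this floor in nonlinear random-feature networks, at all polynomial sample sizes and widths, when the generator produces inputs as well as labels. The network is never told which samples are synthetic. We prove that it nevertheless behaves as if it had trained a detector on the true provenance labels, and that it inherits the generator's error multiplied by the detector's output. For errors of degree $j$ in dimension $d$, the detector uses the $j$-th derivative of the activation and has an effective size $d^j$ times smaller than the network. This gives an exact formula for the test error, with three regimes. If the synthetic inputs cannot be detected, the floor persists at every polynomial scale. If they can be partly detected, scaling up can raise it from $p^2$ to $p/4$, which is the worst case up to a factor $1/(1-p)$. If they can be reliably detected, the floor disappears, at a size that we compute explicitly for Gaussian generators.

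## 1 Introduction

Models trained on the output of other models can deteriorate, a phenomenon called model collapse (Shumailov et al., 2024). Dohmatob et al. (2024), henceforth DFSK, found a strong form of it. Suppose that a fraction $p_2$ of a corpus is labelled by a generator with mean squared error $c^2$. Then the error of least squares stalls at $p_2^2c^2$, however large the corpus. Using random projections, they also showed that widening a model can either increase or reduce the damage.

The models in that theory are linear in the input, so they treat every region of input space alike. A nonlinear network need not do so. Generated inputs usually differ slightly from real ones, and a large enough network can use the difference. DFSK leave the role of the activation function to future work. We show that it can change both the height of the plateau and its existence.

### 1.1 Main Contributions

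We address two questions.

> **(Q1)** *Does strong model collapse survive when a nonlinear network is scaled far beyond the proportionate regime?*
>
> **(Q2)** *What decides whether a larger network suffers more or less?*

We study ordinary ridge training of a two-layer network with a random first layer. The training data are pooled, with no filtering, reweighting or provenance information.

***Result #1: The Hidden Detector.*** We obtain the exact asymptotic test error for a broad nonparametric class of generators (Theorem 1). Its collapse term is a functional of an explicit supervised detector of synthetic inputs, which the learner never trains. Once the network is large enough to learn the generator's errors, the collapse term vanishes if and only if this detector succeeds (Corollary 1).

***Result #2: Amplification.*** A detector that works only partly makes matters worse, because it assigns large scores to some real inputs. Increasing the width can then raise the plateau from $p_2^2c^2$ to $p_2c^2/4$, and no generator in our class does substantially worse. With $1\%$ synthetic data, this is $25$ times the linear prediction.

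***Result #3: Escape.*** For Gaussian generators we compute the learning curve at every polynomial scale (Theorem 2). For example, take a tanh network, linear labels, and a generator that estimated its input covariance from $n_0$ samples, with $d^{1+\epsilon}\le n_0\ll d^2$. The plateau ends when sample size and width pass $d\,n_0$. For a ReLU network without biases, it never ends.

**Approach.** A learner with unlimited capacity and data predicts $f_*(x)+\mathbb P(\text{synthetic}\mid x)\,\delta(x)$, where $f_*$ is the truth and $\delta$ is the generator's error. This is elementary. Our point is that the product form persists at every polynomial scale, with an identifiable detector in place of the posterior. We prove it by integrating by parts on both sides of the ridge equations, once in the inputs and once in the weights.

### 1.2 Related Work

DFSK is the closest work. Li and Zou (2026) extend its plateau and its model-size effect to SGD for linear regression, and remove the plateau with a curriculum that uses provenance. Yang et al. (2020) and Song et al. (2024) give exact asymptotics for pooled linear regression under distribution shift. None of these models can condition its prediction on a nonlinear signature of the source.

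For a single source, Mei et al. (2022) and Hu et al. (2024) analyze random features at polynomial scales. Defilippis et al. (2024) prove a general deterministic equivalent under a concentration assumption on the eigenfunctions. Our reduction to a population problem (Appendix C) has the form found in these works, and we claim no novelty for that form. We prove it for our two-source model using the leave-one-out method (Bai and Zhou, 2008), Lipschitz concentration of features (Louart et al., 2018), and the small-ball method (Mendelson, 2015).

Explicit detectors and watermarks have been studied as remedies for collapse (Drayson et al., 2025; Kanabar and Gastpar, 2026), and discriminators appear in bounds for domain adaptation (Ben-David et al., 2010). Allen-Zhu and Li (2024) observed empirically that language models exploit a source tag without being told what it means. To our knowledge, the factorization in Theorem 1, the amplification law and the escape threshold are new.

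## 2 Theoretical Setup

The constants $k\ge1$, $\epsilon\in(0,1/2]$ and $p_2=1-p_1\in(0,1)$ are fixed. We write $C,c$ for positive constants independent of $d$, and $G,G'$ for standard normal variables. The notation $a\simeq b$ means $a-b\to0$.

### 2.1 Data Distributions

Each sample has an unobserved source $\theta$, drawn from an arbitrary distribution. The source determines a provenance bit $z$, which equals $1$ for synthetic samples, and $\mathbb P(z=1)=p_2$. Given $\theta$,

$$
\textbf{(Features)}\quad x\sim N(\nu_\theta,\Sigma_\theta),\qquad
\textbf{(Labels)}\quad y=f_*(x)+z\,\delta(x)+\sigma_{1+z}G',
$$

with $G'$ independent of $x$. Real inputs have law $P_1=N(0,\Sigma)$, where $\Sigma$ is diagonal and $\operatorname{tr}\Sigma=d$. We assume that for all $\theta$,

$$
C^{-1}I_d\preceq\Sigma_\theta\preceq CI_d,\qquad |\nu_\theta|^2+\|\Sigma_\theta-\Sigma\|_F^2\le Cd^{1-\epsilon}. \tag{1}
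$$

Thus the synthetic input law $P_2$ is any mixture of Gaussians whose distortion per coordinate vanishes polynomially. It may equal $P_1$, as in the main theorems of DFSK, or be asymptotically singular to it. We write $\mathbb E_1$ for expectation over real data, and put $\sigma^2=p_1\sigma_1^2+p_2\sigma_2^2$.

**Structure of the Labels.** For a tuple $I=(i_1,\dots,i_j)\in[d]^j$, put $|I|=j$, $x^I=x_{i_1}\cdots x_{i_j}$ and $s_I=\Sigma_{i_1i_1}\cdots\Sigma_{i_ji_j}$. We take

$$
f_*(x)=\sum_{1\le|I|\le k}\beta_Ix^I,\qquad \delta(x)=\sum_{1\le|I|\le k}\delta_Ix^I .
$$

The coefficients are independent, with $\beta_I\sim N(0,\Gamma_I)$, $\delta_I\sim N(0,\Delta_I)$ and $\Gamma_I,\Delta_I\le Cd^{-|I|}$. The case $k=1$ is the label model of DFSK.

**Definition 1.** The size of the generator's error in degree $j$ is $c_j^2=\sum_{|I|=j}\Delta_Is_I$.

### 2.2 Models and Performance Measure

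Let $w_1,\dots,w_m$ be iid $N(0,I_d)$, and define

$$
f_a(x)=\frac1{\sqrt m}\sum_{l=1}^m a_l\,\varphi\Big(\frac{w_l^\top x}{\sqrt d}\Big).
$$

Given $n$ iid samples, the learner outputs the function $\widehat f=f_{\widehat a}$ that minimizes $\frac1n\sum_i(y_i-f_a(x_i))^2+\lambda|a|^2$. Its test error is

$$
E_{test}=\mathbb E\,\|\widehat f-f_*\|_{P_1}^2 ,
$$

where $\|\cdot\|_{P_1}$ is the norm of $L^2(P_1)$ and the expectation is over data, weights and label coefficients.

We assume that $\varphi,\varphi',\dots,\varphi^{(k-1)}$ are Lipschitz. We also assume $\mu_1,\dots,\mu_k\ne0$, where $\mu_l=\mathbb E[\varphi(G)\mathrm{He}_l(G)]$ and $\mathrm{He}_l$ is the monic Hermite polynomial. For $k=1$ this allows ReLU, tanh and the identity.

> *(Polynomial Scaling Limit)*
> $$
> d\to\infty,\qquad d/C\le n,m\le d^C,\qquad \frac1{C\min(n,m)}\le\lambda\le1. \tag{2}
> $$

No relation between $n$ and $m$ is imposed. In particular, $m=n$ and $n\asymp d^j$ are allowed.

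## 3 A Bias-Variance Decomposition and the Emergence of a Detector

### 3.1 Nonlinear Random Features

Let $T$ be the operator on $L^2(P_1)$ with kernel $\mathbb E_w[\varphi(w^\top x/\sqrt d)\varphi(w^\top x'/\sqrt d)]$, and let $\mathrm{df}_l(\kappa)=\operatorname{tr}T^l(T+\kappa)^{-l}$.

**Definition 2.** Let $\kappa>0$ be the unique solution of

$$
\lambda=\kappa\,(1-\mathrm{df}_1/n)(1-\mathrm{df}_1/m),\qquad \mathrm{df}_1<\min(n,m),
$$

where $\mathrm{df}_l=\mathrm{df}_l(\kappa)$. Let $u,v\ge0$ solve

$$
nu=\mathrm{df}_2\,(1+u)+(\mathrm{df}_1-\mathrm{df}_2)\,v,\qquad mv=\mathrm{df}_2\,v+(\mathrm{df}_1-\mathrm{df}_2)(1+u). \tag{3}
$$

We call $N=1/\kappa$ the *effective size*.

These scalars do not depend on the generator. Appendix C shows that $\kappa\asymp\lambda$ and that $u,v$ are bounded. Hence $N\asymp\min(n,m)$ at the smallest penalties allowed by (2).

We call the network *well regularized* if $\lambda\min(n,m)\to\infty$, however slowly. In that case $\mathrm{df}_1\le C/\lambda$ gives $\lambda N\to1$ and $u,v\to0$.

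**Definition 3 (Detector).** For $b\in L^2(N(0,I_d))$, put

$$
\Psi_jb(x)=\mathbb E_w\big[b(w)\,\varphi^{(j)}(w^\top x/\sqrt d)\big].
$$

For $t>0$, the *detection loss* is

$$
J_{j,t}=\min_b\ \mathbb E\,(z-\Psi_jb(x))^2+t\,\mathbb E\,b(w)^2 . \tag{4}
$$

The *detector* $g_{j,t}$ is $\Psi_jb$ at the minimizer.

Problem (4) involves the provenance bit, which the learner never sees. It does not involve the labels.

**Theorem 1.** *For $|I|=j$, put $t_I=\kappa d^j/s_I$, $g_I=g_{j,t_I}$ and $h_I=\mu_j^2/(\mu_j^2+t_I)$. In the limit (2), $E_{test}\simeq B+V+\zeta$, where*

$$
B=\sum_I\Gamma_Is_I\big[(1+u)(1-h_I)^2+v\,h_I(1-h_I)\big],\qquad V=u\sigma^2,
$$

$$
\boxed{\ \zeta=\sum_I\Delta_Is_I\Big[\mathbb E_1\,g_I^2+u\,\mathbb E\,(z-g_I)^2+v\,\mathbb E\,g_I(z-g_I)\Big].\ } \tag{5}
$$

The sum $B+V$ is the error of training on $n$ real samples with noise variance $\sigma^2$. The term $\zeta$ is the collapse, and we write $\zeta_j$ for its part with $|I|=j$. For a well-regularized network and $\Sigma=I_d$,

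$$
\zeta_j\simeq c_j^2\cdot\mathbb E_1\,g_{j,\,d^j/N}^2 .
$$

The collapse is therefore the generator's error times the detector's mean squared score on real data. The detector has effective size $N/d^j$.

**Special Cases of Theorem 1.** If $\varphi$ is the identity and $k=1$, the detector is the constant $p_2h_I$. Then $B$ and $\zeta$ reduce to the expressions in Theorem 2 of DFSK, after rescaling the penalty. (The middle term of their $\zeta$ is printed with a factor $p_2$. Their appendix formula for $C_2$ gives $p_2^2$, as (5) does.) Linearizing the activation likewise leaves only a constant detector, so it misses the effects described below.

**Proving Theorem 1.** Let $F_I$ be the infinite-width population ridge fit of $z\,x^I$ with penalty $\kappa$. The central step shows that $F_I\approx g_I\,x^I$ for most tuples $I$. Gaussian raising operators send the optimality equations of (4) to those of $F_I$. The error terms are partial derivatives, and a polynomial of bounded degree has small derivatives in most directions. All proofs are in the appendix.

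### 3.2 Some Consequences of Theorem 1

Following the low-degree approach to testing (Kunisky et al., 2019), call the generator *undetectable* if, for every fixed $K$,

$$
\sup\big\{|\operatorname{Cov}(z,f(x))|:\ f\text{ a polynomial},\ \deg f\le K,\ \mathbb Ef^2\le1\big\}\to0 .
$$

**Corollary 1.** *Fix $j\le k$ and any generator satisfying (1).*

1. *If the network is well regularized, then $\zeta_j\le \dfrac{p_2}{4p_1}c_j^2+o(1)$.*
2. *If $N\gg d^j$ and $\liminf c_j^2>0$, then $\zeta_j\to0$ if and only if $J_{j,\,d^j/N}\to0$.*
3. *If $N\gg d^j$ and the generator is undetectable, then $\zeta_j\simeq(p_2^2+p_1p_2u)\,c_j^2$.*
4. *If $N\gg d$, the law $P_2$ is invariant under $x\mapsto-x$, and $\varphi(s)-\varphi(-s)=s$, then $\zeta_1\simeq(p_2^2+p_1p_2u)\,c_1^2$.*

Part 3 includes $P_2=P_1$. In that case it extends strong model collapse to nonlinear networks at every polynomial scale. Part 4 covers ReLU, GELU and SiLU without biases. These networks keep the plateau even for symmetric generators that are easy to recognize.

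### 3.3 Gaussian Generators

Take $\Sigma=I_d$. We consider a fingerprint of degree $r\in\{1,2\}$ and strength $\alpha$, subject to (1).

| | Synthetic inputs $P_2$ | Strength $\alpha$ | Statistic $\ell(x)$ |
|---|---|---|---|
| $r=1$ | $N(\nu,I_d)$ | $\lvert\nu\rvert$ | $\nu^\top x/\alpha$ |
| $r=2$ | $N(0,I_d+A)$, with $\operatorname{tr}A=0$ and $\lVert A\rVert_{op}\to0$ | $\lVert A\rVert_F/\sqrt2$ | $x^\top Ax/(2\alpha)$ |

Write $H_l=\mathrm{He}_l/\sqrt{l!}$.

**Theorem 2.** *Fix $j\le k$ with $N\gg d^j$, and suppose that $\mu_{j+rl}\neq0$ for all $l\ge0$. Put $g=g_{j,\,d^j/N}$ and $\omega_l=\mu_{j+rl}^2\,N/d^{j+rl}$.*

*(a) Suppose $\alpha\to\infty$, and put $\eta=p_1p_2\alpha^2\omega_1$. Then $g-\dfrac{p_2+\eta z}{1+\eta}\to0$ in $L^2$, and*

$$
\zeta_j\simeq c_j^2\,\frac{p_2^2+p_1p_2(u+\eta v)}{(1+\eta)^2}. \tag{6}
$$

*(b) Suppose that $\alpha$ converges in $(0,\infty)$ and each $\omega_l$ converges in $[0,\infty]$. Use the same letters for the limits. Let $\pi=\sum_l\pi_lH_l$ be the polynomial that minimizes*

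$$
\mathbb E\,\big(z-\pi(G+\alpha z)\big)^2+\sum_{l:\,\omega_l>0}\pi_l^2/\omega_l \tag{7}
$$

*subject to $\pi_l=0$ whenever $\omega_l=0$, where $G$ is independent of $z$. Then $g-\pi(\ell)\to0$ in $L^2$. Moreover, $\zeta_j$ is given up to $o(1)$ by (5) with $g_I$ replaced by $\pi(G+\alpha z)$.*

The condition on the activation holds for $\varphi(s)=\sin(s+\pi/4)$ and all $j,r$. It holds for tanh when $j=1$ and $r=2$, because $\tanh'$ has a positive Fourier transform. In the rest of this section, the network is well regularized.

**How Much Can a Larger Model Amplify Collapse?** In case (b) with $\omega_2=0$, problem (7) is a simple linear regression. Writing $\omega=\omega_1$, its solution gives

$$
\zeta_j\simeq p_2^2c_j^2\;\frac{(1+\omega)^2+p_1^2\alpha^2\omega^2}{(1+\omega+p_1p_2\alpha^2\omega)^2}.
$$

For $\alpha^2=1/(p_1p_2)$ we obtain

$$
\zeta_j\simeq\begin{cases}p_2^2\,c_j^2,& d^j\ll N\ll d^{j+r},\\[2pt] p_2\,c_j^2/4,& d^{j+r}\ll N\ll d^{j+2r}.\end{cases}
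$$

The second value matches the universal bound of Corollary 1 up to the factor $1/p_1$. The increase can occur on a fixed large dataset: take $\lambda=(\log d)/m$ and let the width grow.

**When Does the Plateau End?** In case (a), errors of degree $j$ enter the model at $N\asymp d^j$. By (6), they leave it at $N\asymp d^j\Lambda$, where $\Lambda=d^r/\alpha^2$. Away from these thresholds,

$$
E_{test}\simeq\sum_{j:\ d^j\gg N}\ \sum_{|I|=j}\Gamma_I\;+\;p_2^2\sum_{j:\ N/\Lambda\ll d^j\ll N}c_j^2 .
$$

The model retains only those errors that it has recently become able to learn. Suppose $c_j^2\le\sum_{|I|=j}\Gamma_I$ for every $j$, so that the generator is no worse than predicting zero in any degree. Then the error above is at most the clean learning curve at size $N/\Lambda$. Synthetic data delays the scaling law by a factor of at most $\Lambda$.

**Example: A Fitted Covariance.** Let $k=1$ and $\varphi=\tanh$. Suppose the generator samples from a centered Gaussian whose covariance was estimated from $n_0\ge d^{1+\epsilon}$ independent real inputs and normalized to trace $d$. With probability tending to one, it satisfies our assumptions with $r=2$ and $\alpha^2\sim d^2/(2n_0)$.

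- If $n_0\gg d^2$, the plateau $p_2^2c_1^2$ persists at every polynomial size.
- If $n_0\asymp d^2$, the height of the plateau follows (7), with transitions at $N\asymp d^3,d^5,\dots$
- If $n_0\ll d^2$, then for $N\gg d$,

$$
\zeta\simeq p_2^2c_1^2\Big(1+\frac{p_1p_2\mu_3^2}{2}\cdot\frac{N}{d\,n_0}\Big)^{-2}.
$$

For the same label error, a generator with more realistic inputs therefore does harm for longer.

## 4 Can an Imperceptible Watermark Prevent Model Collapse?

A watermark is usually meant for someone who will filter the corpus. Theorem 1 shows that it can also work when nobody filters.

**Corollary 2.** *Take any $\Sigma$ and any generator satisfying (1). Draw one vector $\nu$ uniformly from the sphere of radius $\alpha$, where $\alpha\to\infty$ and $\alpha^2\le d^{1-\epsilon}$. Add it to every synthetic input before labelling. If $\mu_{j+1}\ne0$ and $N\gg d^{j+1}/\alpha^2$, then $\zeta_j\to0$ in probability over $\nu$.*

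With $\alpha^2=d^{1-\epsilon}$, the relative squared distortion is $d^{-\epsilon}$. Collapse in degree $j$ then ends once $N\gg d^{j+\epsilon}$, just beyond the size needed to learn that degree from clean data. This holds for every fixed $p_2<1$, including corpora that are mostly synthetic.

## 5 Discussion

For the networks studied here, strong model collapse is governed by a detection problem. The linear plateau corresponds to a detector that can do no better than report the base rate. Larger networks have better detectors, which can raise the error on real data when the sources overlap and remove it when they separate.

Our theory keeps the first layer fixed and requires a penalty of order at least $1/\min(n,m)$. It assumes that the label errors are spread over many coordinates, and its error terms are additive $o(1)$. We do not treat feature learning, where we expect the factor $d^j$ to change.

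# Appendix

## A Gaussian Preliminaries

Let $M$ be the law of a training sample, including $\theta$, and let $\mathbb E_\theta$ denote conditional expectation. Unlabelled norms of functions are $L^2$ norms under $M$ or under $w\sim N(0,I_d)$. Put $\Phi=\Psi_0$. The projection $\Pi_K$ is onto polynomials of degree at most $K$, either in $w$ or, conditionally on $\theta$, in $(x,G')$. Constants may depend on $K$ unless stated otherwise.

We use three facts about standard Gaussian measure (Janson, 1997).

- *Poincaré:* $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.
- *Hypercontractivity:* $\|f\|_{L^q}\le(q-1)^{K/2}\|f\|$ if $\deg f\le K$ and $q\ge2$.
- *Mehler:* $\mathbb E[H_l(G)H_{l'}(G')]=\varrho^l\mathbf 1_{l=l'}$ if $G,G'$ are jointly Gaussian with correlation $\varrho$.

Generate $x\sim N(\nu_\theta,\Sigma_\theta)$ and $x^\circ\sim P_1$ from the same standard Gaussian vector. Since $\|\Sigma_\theta^{1/2}-\Sigma^{1/2}\|_F\le C\|\Sigma_\theta-\Sigma\|_F$, assumption (1) gives

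$$
\big(\mathbb E_\theta|x-x^\circ|^q\big)^{1/q}\le C_q\,d^{(1-\epsilon)/2}. \tag{8}
$$

In particular, $|x|^2/d=1+O(d^{-\epsilon/2})$ in every $L^q$. Each fixed negative moment of $|x|^2/d$ is bounded for large $d$.

**Lemma 1.** *For every $L$ and all sufficiently large fixed $K$,*

$$
\|\Psi_j(1-\Pi_K)\|_{op}+\|(1-\Pi_K)\Psi_j\|_{op}=O(d^{-L}),\qquad 0\le j\le k .
$$

*Proof.* By Mehler's formula and Cauchy–Schwarz, the kernel of $\Psi_j(1-\Pi_K)\Psi_j^*$ is bounded by

$$
C(1+|x|/\sqrt d)(1+|x'|/\sqrt d)\,|\cos(x,x')|^K .
$$

The kernel of $\Psi_j^*(1-\Pi_K)\Psi_j$ obeys the same bound in $w,w'$, with $|\cos(\Sigma_\theta^{1/2}w,\Sigma_\theta^{1/2}w')|^K$ averaged over $\theta$. By (1), both cosines are $O(d^{-\epsilon})$ in every $L^q$ for independent arguments. Both Hilbert–Schmidt norms are therefore $O(d^{-K\epsilon})$. ∎

**Lemma 2.** *Let $\Theta$ be a bounded operator, and let $a^\circ$ minimize $\|Y-\Theta a\|^2+t\|a\|^2$. For all $a$ and $\rho$,*

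$$
\|\Theta(a-a^\circ)\|\le\|\rho+\Theta a-Y\|+t^{-1/2}\|ta-\Theta^*\rho\| .
$$

*Proof.* We have $(\Theta^*\Theta+t)(a-a^\circ)=\Theta^*(\rho+\Theta a-Y)+(ta-\Theta^*\rho)$. Apply $\Theta(\Theta^*\Theta+t)^{-1}$ to both sides. ∎

**Lemma 3.** *Let $1\le j\le k$. Let $Y$ lie in the $l$-th Hermite chaos, with top-degree part $Y^{top}$. Then $|Y^{top}(x)|\le\|Y\|\,|x|^l$ and*

$$
\Psi_jY(x)=d^{-l/2}\,\psi_{j,l}(|x|^2/d)\,Y^{top}(x),\qquad \psi_{j,l}(s)=s^{-l/2}\,\mathbb E[\varphi^{(j)}(\sqrt sG)\mathrm{He}_l(G)].
$$

*The function $\psi_{j,l}$ is smooth on $(0,\infty)$, and $\psi_{j,l}(|x|^2/d)\to\mu_{j+l}$ in every $L^q$. The lemma applies with $Y^{top}=Y$ to homogeneous harmonic polynomials of degree $l$.*

*Proof.* For a unit vector $\hat x$, integration by parts gives $\mathbb E[Y(w)\mathrm{He}_l(w^\top\hat x)]=l!\,Y^{top}(\hat x)$. Cauchy–Schwarz gives the bound, and expanding $\varphi^{(j)}$ in Hermite polynomials gives the formula. Smoothness follows by differentiating the Gaussian density. Also $|\psi_{j,l}(s)|\le Cs^{-l/2}$ and $\psi_{j,l}(1)=\mu_{j+l}$, which gives the convergence. Finally, the $l$-th chaos is the eigenspace of $\mathcal N=x\cdot\nabla-\nabla^2$ with eigenvalue $l$, where $\nabla^2$ is the Laplacian. ∎

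The optimality condition for (4) gives, with $g=g_{j,t}$,

$$
tb=\Psi_j^*(z-g),\qquad t\|b\|^2=\mathbb E\,g(z-g),\qquad J_{j,t}=\mathbb E\,z(1-g)\le1 . \tag{9}
$$

Spectral calculus gives $\|g\|\le\min(1,C/t)$ and $\|g_{j,t}-g_{j,t'}\|\le|\log(t/t')|$. All of this remains true when the target $z$ is replaced by the constant $1$.

## B Factorization of the Population Predictor

**Proposition 1.** *Fix $1\le j\le k$, and let $Z$ be either $z$ or $1$. For $|I|=j$, let $g_I$ be the detector with target $Z$ and penalty $t_I$, and put*

$$
F_I=\Phi(\Phi^*\Phi+\kappa)^{-1}\Phi^*(Zx^I).
$$

*For any weights $0\le D_I\le Cd^{-j}$ and any fixed quadratic form $Q$ on $\mathbb R^2$,*

$$
\sum_{|I|=j}D_I\,\mathbb E\,Q(Zx^I,F_I)\simeq\sum_{|I|=j}D_Is_I\,\mathbb E\,Q(Z,g_I).
$$

*The same holds with $\mathbb E_1$ in place of $\mathbb E$.*

*Proof.* **Rounding and truncation.** Choose $\bar t_I$ with $|\bar t_I/t_I-1|\le1/\log d$. Since $s_I\asymp1$, we may use only $O(\log d)$ distinct values. Call the tuples that share a value a group.

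Fix a group, with penalty $\bar t$. Write $g=\Psi_jb$ for its detector and $\rho=Z-g$ for the residual. Put $\tilde b=\Pi_Kb$ and $\tilde\rho=\Pi_K\rho$. Since $Z$ is constant given $\theta$,

$$
b-\tilde b=(1-\Pi_K)\Psi_j^*\rho/\bar t,\qquad \rho-\tilde\rho=-(1-\Pi_K)\Psi_jb .
$$

The penalty $\bar t$ lies between two fixed powers of $d$. By Lemma 1, a suitable fixed $K$ makes both differences smaller in $L^2$ than any prescribed power of $d$.

Because $\varphi^{(j)}$ is bounded, $b$ and $\rho$ are uniformly bounded by a power of $d$. By hypercontractivity, the two differences have $L^8$ norms bounded by a constant times that power. By interpolation, they are also as small as we wish in $L^4$. We call the terms containing them negligible.

**Raising operators.** Define

$$
R_i^w=w_i-\partial_{w_i},\qquad R_i^x=\Sigma_{ii}\Big[\big(\Sigma_\theta^{-1}(x-\nu_\theta)\big)_i-\partial_{x_i}\Big],
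$$

and let $R_I^w,R_I^x$ be the products along $I$. The operators $R_i^w$ and $R_i^x$ are the adjoints of $\partial_{w_i}$ and $\Sigma_{ii}\partial_{x_i}$. Integrating by parts $j$ times gives the exact identities

$$
\Phi R_I^w\tilde b=d^{-j/2}\,x^I\,\Psi_j\tilde b,\qquad \Phi^*R_I^x\tilde\rho=s_I\,d^{-j/2}\,w^I\,\Psi_j^*\tilde\rho . \tag{10}
$$

On average over $i$, raising is close to multiplication. Indeed, for a polynomial $h$ of bounded degree,

$$
(R_i^x-x_i)h=\big[(\Sigma\Sigma_\theta^{-1}-I_d)(x-\nu_\theta)-\nu_\theta\big]_i\,h-\Sigma_{ii}\,\partial_ih .
$$

Assumption (1), hypercontractivity and $\mathbb E_\theta|\nabla h|^2\le C\,\mathbb E_\theta h^2$ give

$$
\frac1d\sum_i\mathbb E_\theta\big((R_i^x-x_i)h\big)^2\le Cd^{-\epsilon}\,\mathbb E_\theta h^2,\qquad \frac1d\sum_i\mathbb E_\theta(x_ih)^2\le C\,\mathbb E_\theta h^2 .
$$

The same bounds hold in $w$. Replacing the $j$ operators one at a time yields

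$$
d^{-j}\sum_{|I|=j}\|(R_I^x-x^I)\tilde\rho\|^2\le Cd^{-\epsilon},\qquad d^{-j}\sum_{|I|=j}\|(R_I^w-w^I)\tilde b\|^2\le Cd^{-\epsilon}\|b\|^2 . \tag{11}
$$

**An approximate ridge solution.** For $I$ in the group, take $a_I=d^{j/2}R_I^w\tilde b$ and $\rho_I=R_I^x\tilde\rho$. By (9) and (10), up to negligible terms,

$$
\Phi a_I=x^Ig,\qquad \rho_I+\Phi a_I-Zx^I=(R_I^x-x^I)\tilde\rho,
$$

$$
\kappa a_I-\Phi^*\rho_I=\kappa d^{j/2}\Big(R_I^w-\frac{\bar t}{t_I}\,w^I\Big)\tilde b .
$$

We have $\kappa d^j\|b\|^2\le C$ by (9), and $\|w^I\tilde b\|\le C\|b\|$ by hypercontractivity. Apply Lemma 2 and sum over all groups, using (11) once for each. This gives

$$
d^{-j}\sum_{|I|=j}\|F_I-x^Ig_{j,\bar t_I}\|^2\le Cd^{-\epsilon}\log d+\frac C{\log^2d}+o(1). \tag{12}
$$

Also $\|F_I\|\le\|x^I\|$ and $d^{-j}\sum_I\|x^I\|^2\le C$. By Cauchy–Schwarz, we may therefore replace $Q(Zx^I,F_I)$ by $(x^I)^2Q(Z,g_{j,\bar t_I})$.

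**Averaging the monomials.** For one group $\mathcal G$, put $X(x)=\sum_{I\in\mathcal G}D_I\big((x^I)^2-s_I\big)$. Under $P_1$, its mean is $O(1/d)$, because only tuples with a repeated index contribute. Its variance is $O(1/d)$, because disjoint tuples give independent terms.

Moreover, $|\nabla X|\le Cd^{-j}|x|^{2j-1}$. The coupling (8) then gives $\mathbb E_\theta X^2\le Cd^{-\epsilon}$ for every $\theta$. Conditional Cauchy–Schwarz and hypercontractivity for $\tilde\rho$ yield

$$
\mathbb E\,|X\,Q(Z,g)|\le Cd^{-\epsilon/2}.
$$

Summing over the $O(\log d)$ groups, we may replace $(x^I)^2$ by $s_I$. Finally, $\|g_{j,\bar t_I}-g_I\|=O(1/\log d)$. Every error bound also holds under the real distribution, which is dominated by $M/p_1$. ∎

## C Deterministic Equivalents

### C.1 A Leave-One-Out Lemma

We will apply the following lemma to the samples and then to the weights.

**Lemma 4.** *Let $(\xi,y)$ be square-integrable in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a Hilbert space. Let $S=\mathbb E\,\xi\xi^\top$, and suppose $\operatorname{tr}S\le C/\lambda$ and $\lambda n\ge1/C$. For an operator $U$, put $X_U=\lambda|\langle\xi,U\xi\rangle-\operatorname{tr}US|$. Suppose that for all $\|U\|_{op}\le1$ and all $a\in\mathcal H$,*

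$$
\mathbb EX_U\le\iota,\qquad \mathbb E\big[(y-\langle a,\xi\rangle)^2\min(1,X_U)\big]\le\iota\big(\mathbb E(y-\langle a,\xi\rangle)^2+|a|^2\big). \tag{13}
$$

*Let $\Omega\ge0$ be a quadratic function with quadratic part $\langle a,\Omega_2a\rangle$, where $\Omega_2\succeq1$ is bounded. Let $e\in(0,1]$ solve*

$$
e+\frac en\operatorname{tr}S(eS+\Omega_2)^{-1}=1 .
$$

*Take $n$ iid copies of $(\xi,y)$, and put $\widehat S=\frac1n\sum_i\xi_i\xi_i^\top$. As $n\to\infty$ and $\iota\to0$, uniformly,*

$$
\mathbb E\big|\operatorname{tr}\widehat S(\widehat S+\Omega_2)^{-1}-n(1-e)\big|=o(1/\lambda), \tag{14}
$$

$$
\mathbb E\min_a\Big\{\frac1n\sum_i(y_i-\langle a,\xi_i\rangle)^2+\Omega(a)\Big\}
=\min_a\big\{e\,\mathbb E(y-\langle a,\xi\rangle)^2+\Omega(a)\big\}+o(1)\big(\mathbb Ey^2+\Omega(0)\big). \tag{15}
$$

*Proof.* Changing variables by $\Omega_2^{1/2}$ preserves the hypotheses. After also dropping a nonnegative constant and rescaling, we may assume $\Omega(a)=|a-a_0|^2$ and $\mathbb Ey^2+|a_0|^2\le1$. Put $\vartheta=1/(\lambda n)\le C$, and note that $e\ge c$.

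**The resolvent.** Let $R=(\widehat S+1)^{-1}$, and let $R_i$ be the same operator with the $i$-th summand omitted. Put

$$
q_i=\frac{\langle\xi_i,R_i\xi_i\rangle}n,\qquad \bar q_i=\frac{\operatorname{tr}SR_i}n,\qquad \bar q=\frac{\operatorname{tr}SR}n,\qquad \hat e=\frac1{1+\bar q}.
$$

The Sherman–Morrison formula gives $R\xi_i=R_i\xi_i/(1+q_i)$ and $R_i-R=(1+q_i)R\xi_i\xi_i^\top R/n$. Hence

$$
\sum_i\frac{\bar q_i-\bar q}{1+q_i}=\frac{\operatorname{tr}SR\widehat SR}n\le C\vartheta .
$$

Each summand is nonnegative, so by exchangeability it has mean $O(\vartheta/n)$. Also $\mathbb E|q_i-\bar q_i|\le\iota\vartheta$. Thus $1/(1+q_i)=\hat e+o(\vartheta)$ in $L^1$.

Let $\bar R=(eS+1)^{-1}$ and $k_*=\operatorname{tr}(S\bar RSR)/n$, so that $0\le k_*\le\bar q/e$. The identity $R-\bar R=R(eS-\widehat S)\bar R$ gives

$$
\frac1{\hat e}-\frac1e=e\,k_*-\frac1n\sum_i\frac{\langle\xi_i,\bar RSR_i\xi_i\rangle}{n(1+q_i)}=(e-\hat e)\,k_*+o(\vartheta)\quad\text{in }L^1 .
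$$

The last step uses (13), the bound $\|\bar RSR_i\|_{op}\le1/e$, and

$$
0\le\frac1n\operatorname{tr}S\bar RS(R_i-R)\le\frac{\bar q_i-\bar q}e .
$$

Since $1/\hat e-1/e=(e-\hat e)(1+\bar q)/e$ and $(1+\bar q)/e-k_*\ge1$, we conclude that

$$
\mathbb E\,\Big|\frac1{1+q_i}-e\Big|=o(\vartheta). \tag{16}
$$

Now $\operatorname{tr}\widehat SR=\sum_iq_i/(1+q_i)$ proves (14).

**The minimum.** Let $\hat a$, $\hat a_i$ and $a^\circ$ be the empirical, leave-one-out and population minimizers. Let $r_i$, $\tilde r_i$ and $\rho_i$ be their respective residuals on sample $i$. Their optimality conditions give

$$
r_i=\frac{\tilde r_i}{1+q_i},\qquad \hat a-\hat a_i=\frac{R_i\xi_ir_i}n,\qquad \hat a-a_0=\frac1n\sum_ir_i\xi_i,\qquad a^\circ-a_0=e\,\mathbb E\rho_1\xi_1 .
$$

Comparison with $a=0$ bounds $\mathbb Er_1^2$, $\mathbb E|\hat a_1|^2$, $\mathbb E\rho_1^2$ and $|a^\circ|$ by constants. Consequently $\mathbb E|\hat a-\hat a_1|=O(n^{-1/2})$.

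Write $X$ for $X_{R_1}$ evaluated at $\xi_1$. When $X\le1$, we have $q_1\le C$. Applying (13) conditionally on the other samples gives

$$
\mathbb E\tilde r_1^2\le C+\iota\,(\mathbb E\tilde r_1^2+C),
$$

so $\mathbb E\tilde r_1^2=O(1)$. Next,

$$
\Big|\frac1{1+q_1}-e\Big|\le C\min(1,X)+\Big|\frac1{1+\bar q_1}-e\Big| .
$$

The last term is bounded and independent of sample $1$, and it tends to zero in $L^1$ by (16). Together with (13) at $a^\circ$, this shows that $\rho_1\big(\frac1{1+q_1}-e\big)\to0$ in $L^2$. Therefore

$$
\mathbb Er_1\rho_1\simeq e\,\mathbb E\tilde r_1\rho_1=e\,\mathbb E\rho_1^2-\langle\mathbb E\hat a_1-a^\circ,\ a^\circ-a_0\rangle .
$$

By the optimality conditions, the empirical minimum equals $\frac1n\sum_ir_i\rho_i+\langle\hat a-a_0,a^\circ-a_0\rangle$. Its expectation is thus $e\,\mathbb E\rho_1^2+|a^\circ-a_0|^2+o(1)$, which is (15). ∎

### C.2 Reduction to the Population Problem

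**Proposition 2.** *Let $f_\kappa=\Phi(\Phi^*\Phi+\kappa)^{-1}\Phi^*y$. Then*

$$
E_{test}\simeq\mathbb E\Big[\|f_\kappa-f_*\|_{P_1}^2+u\,\|y-f_\kappa\|^2+v\,\langle f_\kappa,y-f_\kappa\rangle\Big],
$$

*where the expectation on the right is over the label coefficients.*

*Proof.* We add a small multiple of the test error to the training objective, find the limit of its minimum, and differentiate. For a small fixed $\gamma\ge0$, put

$$
\mathcal F(\gamma)=\min_a\Big\{\frac1n\sum_i(y_i-f_a(x_i))^2+\lambda|a|^2+\gamma\|f_a-f_*\|_{P_1}^2\Big\}.
$$

In Steps 2 and 3 we condition on the label coefficients. The errors there are $o(1)\|y\|^2$, and $\mathbb E\|y\|^2=O(1)$.

**Step 1: The scalars.** Consider the equations

$$
1-e=\frac{eD}{n(e+\gamma)},\qquad 1-\tau=\frac Dm,\qquad D=\mathrm{df}_1\Big(\frac\lambda{(e+\gamma)\tau}\Big). \tag{17}
$$

At $\gamma=0$, they are solved by $e=1-\mathrm{df}_1/n$ and $\tau=1-\mathrm{df}_1/m$, with $\kappa=\lambda/(e\tau)$. Since $\operatorname{tr}T\le C$, we have $D\le Ce\tau/\lambda$. Hence $e,\tau\ge c$ and $\kappa\asymp\lambda$.

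Write the equations as $(e+\gamma)(1/e-1)-D/n=0$ and $1-\tau-D/m=0$, in the variables $\log(e+\gamma)$ and $\log\tau$. With $D_*=\mathrm{df}_1-\mathrm{df}_2=-\kappa\,\mathrm{df}_1'(\kappa)$, their Jacobian at $\gamma=0$ is

$$
-\begin{pmatrix}e+D_*/n&D_*/n\\ D_*/m&\tau+D_*/m\end{pmatrix}.
$$

Its determinant is at least $e\tau$. Every fixed derivative of $\mathrm{df}_1$ in $\log\kappa$ is $O(\mathrm{df}_1)$. The implicit function theorem therefore gives a solution $(e(\gamma),\tau(\gamma))$ on an interval independent of $d$, with two uniformly bounded derivatives.

Differentiating (17) at zero shows that $e'(0)$ and $-e\tau'(0)/\tau$ solve (3). That system has a unique solution, and it is nonnegative, because $\min(n,m)-\mathrm{df}_2>D_*$. Thus

$$
e'(0)=u,\qquad (\lambda/\tau)'(0)=v\kappa, \tag{18}
$$

and $u,v$ are bounded. In Steps 2 and 3, $e$ and $\tau$ mean $e(\gamma)$ and $\tau(\gamma)$.

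**Step 2: Averaging over the samples.** Let $W$ be the weight matrix. With probability $1-O(\exp(-c\sqrt d))$, the following hold:

- $\|W\|_{op}\le C\sqrt m$, and $|w_l|^2\le2d$ for all $l$;
- outside a set of sources of probability $O(\exp(-c\sqrt d))$, distinct vectors $\Sigma_\theta^{1/2}w_l$ have cosines at most $d^{-1/4}$ in absolute value.

The second claim follows from a union bound for each $\theta$, and then from Fubini's theorem and Markov's inequality. Fix such a $W$. The other matrices contribute $o(1)$ to $\mathbb E\mathcal F$, by comparison with $a=0$.

Write $f_a=\langle a,\chi\rangle$, $S=\mathbb E\chi\chi^\top$ and $S_1=\mathbb E_1\chi\chi^\top$. The map $\chi$ is $C/\sqrt d$-Lipschitz, and $|\chi(0)|=|\varphi(0)|$. Poincaré's inequality and (8) give, uniformly in $\theta$ and $\|U\|_{op}\le1$,

$$
\mathbb E_\theta\big(\langle\chi,U\chi\rangle-\operatorname{tr}US\big)^2\le Cd^{-\epsilon}. \tag{19}
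$$

In particular, $S-S_1$ tends to zero in trace norm.

Given $\theta$, each neuron is a $C$-Lipschitz function of one standard Gaussian variable. Its Hermite mass above degree $K$ is therefore at most $C/K$. For nonexceptional $\theta$, Mehler's formula bounds the off-diagonal Gram entries of these tails by $(C/K)d^{-K/4}$. Gershgorin's theorem then gives, for each large fixed $K$ and all large $d$,

$$
\|(1-\Pi_K)f_a\|^2\le\frac{C|a|^2}{Km}\le\frac{C\lambda|a|^2}K, \tag{20}
$$

with $C$ independent of $K$. The exceptional sources contribute only $O(\exp(-c\sqrt d))|a|^2$.

We verify (13) for $\xi=\chi/\sqrt\lambda$, with parameter $\sqrt\lambda\,a$. Take $K\ge k$, so that $\Pi_Ky=y$. Split $y-f_a$ using $\Pi_K$, and apply hypercontractivity given $\theta$. By (19) and (20),

$$
\mathbb E\big[(y-f_a)^2\min(1,X_U)\big]\le C\,3^Kd^{-\epsilon/2}\|y-f_a\|^2+C\lambda|a|^2/K .
$$

Since $K$ is arbitrary, (13) holds with $\iota\to0$. By Lemma 4, the conditional expectation of $\mathcal F(\gamma)$ is asymptotically

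$$
\min_a\big\{e_W\|y-f_a\|^2+\gamma\|f_a-f_*\|_{P_1}^2+\lambda|a|^2\big\}, \tag{21}
$$

where $e_W$ solves

$$
e_W+\frac{e_W}n\operatorname{tr}S(e_WS+\gamma S_1+\lambda)^{-1}=1. \tag{22}
$$

**Step 3: Averaging over the weights.** Regard $\xi(w)=\lambda^{-1/2}\varphi(w^\top\cdot/\sqrt d)$ as an element of one of the spaces

$$
\mathcal H_1=L^2\big((e+\gamma)P_1\big),\qquad \mathcal H_2=L^2(eM)\oplus L^2(\gamma P_1).
$$

Since $\|\mathbb Exx^\top\|_{op}\le Cd^{1-\epsilon}$, the map $\sqrt\lambda\,\xi$ is $Cd^{-\epsilon/2}$-Lipschitz. Poincaré's inequality gives $\mathbb EX_U^2\le Cd^{-\epsilon}$. Splitting with $\Pi_K$ and using Lemma 1 proves (13) with response $0$. Thus Lemma 4 applies to the $m$ weights.

First use $\mathcal H_1$ and $\Omega_2=1$. By (17), the scalar of the lemma is $\tau$. The empirical operator has the same nonzero spectrum as $(e+\gamma)S_1/\lambda$. Hence (14) gives

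$$
(e+\gamma)\operatorname{tr}S_1\big((e+\gamma)S_1+\lambda\big)^{-1}=D+o(1/\lambda)\quad\text{in }L^1 .
$$

By the resolvent identity, replacing $S$ by $S_1$ changes $\operatorname{tr}S(eS+\gamma S_1+\lambda)^{-1}$ by at most $2\|S-S_1\|_{tr}/\lambda=o(n)$. So $e$ solves (22) up to $o(1)$ in probability. The left side of (22) has slope at least $1$. Therefore $e_W-e\to0$ in probability, and we may replace $e_W$ by $e$ in (21).

Next use $\mathcal H_2$ and $Y=(y,f_*)$. For any bounded operator $\Theta$,

$$
\min_a\big\{\|Y-\Theta a\|^2+\lambda\|a\|^2\big\}=\|Y\|^2-\min_\rho\big\{\|\rho-Y\|^2+\|\Theta^*\rho\|^2/\lambda\big\},
$$

because both sides equal $\langle Y,(1+\Theta\Theta^*/\lambda)^{-1}Y\rangle$. For problem (21), the last term on the right is $\frac1m\sum_l\langle\rho,\xi(w_l)\rangle^2$. Apply (15) with $\Omega(\rho)=\|\rho-Y\|^2$.

To identify the scalar of the lemma, let $\Phi_1$ denote $\Phi$ with values in $L^2(P_1)$. By (8), the operator $e\Phi^*\Phi+\gamma\Phi_1^*\Phi_1$ is within $o(1)$ of $(e+\gamma)\Phi_1^*\Phi_1$ in trace norm. The same slope argument shows that the scalar is $\tau+o(1)$. Using the duality formula again, we obtain

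$$
\mathbb E\mathcal F(\gamma)\simeq\mathbb E\min_aQ_\gamma(a),\qquad
Q_\gamma(a)=e(\gamma)\|y-\Phi a\|^2+\gamma\|\Phi a-f_*\|_{P_1}^2+\frac\lambda{\tau(\gamma)}\|a\|^2 . \tag{23}
$$

**Step 4: Differentiation.** Let $Q$ be a convex quadratic function with minimizer $\hat a$. Let $Q'$ be the squared norm of an affine function, with quadratic part at most $K_0$ times that of $Q$. Minimizing $s^2/K_0+\gamma(\sqrt{Q'(\hat a)}-s)^2$ over $s$ shows that

$$
\frac{Q'(\hat a)}{1+K_0\gamma}\le\frac{\min(Q+\gamma Q')-\min Q}\gamma\le Q'(\hat a). \tag{24}
$$

The upper bound needs no condition on the quadratic parts.

We claim that, for some constant $K_0$ and with probability $1-O(\exp(-c\sqrt d))$,

$$
\|f_a\|_{P_1}^2\le K_0\Big(\frac1n\sum_if_a(x_i)^2+\lambda|a|^2\Big)\quad\text{for all }a. \tag{25}
$$

Fix $W$ as in Step 2. By homogeneity, it suffices to consider $\|f_a\|_{P_1}=1$ and $\lambda|a|^2\le\iota_0$, for a small constant $\iota_0$. By (20), such an $f_a$ is within $C\sqrt{\iota_0}$ of a polynomial of fixed degree in $L^2(P_1)$. Hypercontractivity implies that the $L^1$ and $L^2$ norms of this polynomial are comparable. The Paley–Zygmund inequality then gives

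$$
\mathbb E\min(1,|f_a|)\ge c_0,
$$

with $c_0>0$ independent of all sufficiently small $\iota_0$.

By symmetrization and contraction, the expected uniform deviation of the corresponding empirical means is at most $C\sqrt{\iota_0/(\lambda n)}$. This is less than $c_0/4$ for small $\iota_0$. By the bounded-differences inequality, all these empirical means exceed $c_0/2$ with probability $1-\exp(-cn)$. This proves (25).

The failure event contributes $o(1)$ to $E_{test}$, because $\|\widehat f-f_*\|_{P_1}^2$ has a polynomially bounded second moment. Hence (24) gives

$$
E_{test}=(1+O(\gamma))\,\frac{\mathbb E\mathcal F(\gamma)-\mathbb E\mathcal F(0)}\gamma+o(1).
$$

By (18), $Q_\gamma=Q_0+\gamma Q'+O(\gamma^2)Q_0$, where

$$
Q'(a)=\|\Phi a-f_*\|_{P_1}^2+u\|y-\Phi a\|^2+v\kappa\|a\|^2 .
$$

The quadratic part of $Q'$ is at most a constant times that of $Q_0$. The minimizer $a_\kappa$ of $Q_0$ satisfies $\Phi a_\kappa=f_\kappa$ and $\kappa\|a_\kappa\|^2=\langle f_\kappa,y-f_\kappa\rangle$. Applying (23) and (24) gives

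$$
E_{test}=\mathbb E\,Q'(a_\kappa)+O(\gamma)+o(1).
$$

Let $d\to\infty$ and then $\gamma\to0$. ∎

## D Proof of Theorem 1 and Corollaries

### D.1 Proof of Theorem 1

The predictor $f_\kappa$ is linear in the label coefficients. Averaging over them removes all cross terms in Proposition 2, and the noise contributes $u\sigma^2$. Proposition 1 with $Z=z$ and $D_I=\Delta_I$ gives $\zeta$.

Proposition 1 with $Z=1$ and $D_I=\Gamma_I$ gives $B$, once we show that the detector with target $1$ is $\mu_j^2/(\mu_j^2+t)+o(1)$ in $L^2$, uniformly in $t$.

By Mehler's formula, the kernel of $\Psi_j\Psi_j^*$ is

$$
\psi_{j,0}(|x|^2/d)\,\psi_{j,0}(|x'|^2/d)+O(|\cos(x,x')|).
$$

It converges in $L^2$ to the constant $\mu_j^2$. This proves the claim uniformly for $t\ge t_0>0$. For $t<t_0$, the trial function $b=1/\mu_j$ has objective $O(t_0)+o(1)$. Both the detector and $\mu_j^2/(\mu_j^2+t)$ are then within $O(\sqrt{t_0})+o(1)$ of $1$. Let $t_0\to0$. ∎

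### D.2 Proof of Corollary 1

Write $g=g_{j,t}$ and $J=J_{j,t}$, where $t\asymp d^j/N$.

*Part 1.* By (9), $\mathbb Eg^2\le\mathbb Ezg$. Hence $p_1\mathbb E_1g^2\le\mathbb E[z(g-g^2)]\le p_2/4$.

*Part 2.* We have $J=\mathbb E(z-g)^2+\mathbb Eg(z-g)$, and both terms are nonnegative. The bracket in (5) is therefore at most $CJ$.

Conversely, (9) gives $|\langle z-g,\Psi_j1\rangle|\le t\|b\|\le\sqrt t\to0$. Since $\Psi_j1\to\mu_j\ne0$, we get $\mathbb Eg\to p_2$. Thus

$$
J=\mathbb E(z-g)+p_1\mathbb E_1g\le p_1\sqrt{\mathbb E_1g^2}+o(1),
$$

so the bracket is at least $(J/p_1)^2-o(1)$. Changing $t$ by a bounded factor changes $J$ by at most a bounded factor. The equivalence follows.

*Part 3.* By Lemma 1, $g=\Psi_j\Pi_Kb+o(1)$ for a fixed $K$. Apply Lemma 3 to each chaos component of $\Pi_Kb$, and replace $\psi_{j,l}$ by its Taylor polynomial of degree $L-1$ at $1$. The resulting $L^2$ error is $O(\|b\|\,d^{-\epsilon L/2})$, which vanishes for a large fixed $L$.

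Thus $g$ is within $o(1)$ of a polynomial of bounded degree, and $\operatorname{Cov}(z,g)\to0$. Since $\mathbb Eg\to p_2$, we obtain $\mathbb Eg^2\le\mathbb Ezg\to p_2^2$. Hence $g\to p_2$ in $L^2$. Substitute this in (5).

*Part 4.* Here $\varphi'-1/2$ is odd. By symmetry, $\Psi_1^*(z-g)=(p_2-g)/2$ for constant $g$, and $\Psi_1b=b/2$ for constant $b$. The optimality condition in (9) is therefore solved by the constant $g=p_2/(1+4t)$, which tends to $p_2$. ∎

### D.3 Proof of Corollary 2

The shifted generator satisfies (1). Take the trial function $b(w)=\sqrt d\,\nu^\top w/(\mu_{j+1}\alpha^2)$. By Lemma 3,

$$
\Psi_jb(x)=\frac{\psi_{j,1}(|x|^2/d)}{\mu_{j+1}}\cdot\frac{\nu^\top x}{\alpha^2}.
$$

If $x_0$ is the unshifted input, then $\nu^\top x/\alpha^2-z=\nu^\top x_0/\alpha^2$. Its fourth moment, averaged over $\nu$, is $O(\alpha^{-4})$. Hence $\|\Psi_jb-z\|\to0$ in probability.

Also $t_I\|b\|^2\le Cd^{j+1}/(N\alpha^2)\to0$. The detection loss therefore vanishes uniformly in $I$, and the bracket in (5) is at most a constant times that loss. ∎

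## E Proof of Theorem 2

Put $t=d^j/N$, so that $t\to0$. In each case we construct an approximate solution $(b,\rho)$ of the optimality conditions and apply Lemma 2. The statistic $\ell$ is homogeneous and harmonic of degree $r$, with unit variance under $P_1$. Under $P_2$ it has mean $\alpha$ and bounded variance.

### E.1 Part (a)

Let $\Xi(a,s)=\mathbb E\,\varphi^{(j)}(a+\sqrt sG)$. Its derivatives of order at most two are $O(1+s^{-2})$. Moreover, $\partial_a\Xi(0,1)=\mu_{j+1}$ and $\partial_s\Xi(0,1)=\mu_{j+2}/2$.

Consider the Gaussian variable $w^\top x/\sqrt d$ for fixed $w$. Passing from $P_1$ to $P_2$ changes its mean by $\alpha\ell(w)/\sqrt d$ if $r=1$, and its variance by $2\alpha\ell(w)/d$ if $r=2$. Since $\alpha^2=o(d)$, Taylor's formula gives

$$
\Psi_j^*(z-p_2)=p_1p_2\,\alpha\,d^{-r/2}\big(\mu_{j+r}\,\ell+o(1)\big)\quad\text{in }L^2 .
$$

Take

$$
\rho=\frac{z-p_2}{1+\eta},\qquad b=\frac1{1+\eta}\Big(\frac{p_2}{\mu_j}+\frac{\eta\,d^{r/2}}{\alpha\,\mu_{j+r}}\,\ell\Big).
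$$

By hypercontractivity on each source, $\ell/\alpha\to z$ in $L^4$. Lemma 3 then gives

$$
\Psi_jb=\frac{p_2+\eta z}{1+\eta}+o(1),\qquad \rho+\Psi_jb=z+o(1).
$$

Because $t\eta=p_1p_2\alpha^2\mu_{j+r}^2d^{-r}$, the leading multiples of $\ell$ in $tb$ and $\Psi_j^*\rho$ agree. Hence

$$
t^{-1/2}\|tb-\Psi_j^*\rho\|\le C\sqrt t+o(1)\,\frac{\sqrt\eta}{1+\eta}\to0 .
$$

Lemma 2 proves the claim about $g$. Substitution in (5) gives (6). ∎

### E.2 Part (b)

**The limiting experiment.** Under $P_1$, the statistic $\ell$ converges in law to $N(0,1)$, and each fixed exponential moment is eventually bounded. For $r=1$ this is exact. For $r=2$ it follows by diagonalizing $A$, since $\|A\|_{op}/\|A\|_F\to0$.

The likelihood ratio $\mathcal L=dP_2/dP_1$ satisfies

$$
\mathcal L-\exp(\alpha\ell-\alpha^2/2)\to0\quad\text{in every }L^q(P_1). \tag{26}
$$

Again this is immediate for $r=1$. For $r=2$, we have in probability

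$$
\log\mathcal L=\tfrac12x^\top Ax-\tfrac12x^\top A^2(I_d+A)^{-1}x-\tfrac12\log\det(I_d+A)=\alpha\ell-\alpha^2+\tfrac12\alpha^2+o(1).
$$

Each fixed moment of $\mathcal L$ is eventually bounded, because $\|A\|_F=O(1)$ and $\|A\|_{op}\to0$. This proves (26). Consequently $(z,\ell)$ converges to $(z,G+\alpha z)$ in law and in all moments.

**Harmonic approximation.** We claim that, for every $l$, there is a homogeneous harmonic polynomial $Y_l$ of degree $rl$ with

$$
\|H_l(\ell)-Y_l\|_{P_1}\to0. \tag{27}
$$

We have $x\cdot\nabla\ell=r\ell$ and $\nabla^2\ell=0$, and $|\nabla\ell|^2\to r$ in every $L^q(P_1)$. The Hermite equation therefore gives

$$
\mathcal N H_l(\ell)=r\ell\,H_l'(\ell)-|\nabla\ell|^2H_l''(\ell)=rl\,H_l(\ell)+o(1).
$$

Since $\mathcal N$ has integer spectrum, $H_l(\ell)$ is within $o(1)$ of its projection $U$ on the chaos of order $rl$. Moreover, $\nabla^2U$ is a chaos component of $|\nabla\ell|^2H_l''(\ell)$, so its norm is bounded.

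In $L^2(P_1)$, the commutation relations for the derivatives and their adjoints give

$$
\nabla^2(\nabla^2)^*=(\nabla^2)^*\nabla^2+4\mathcal N+2d\succeq2d .
$$

Thus $U$ is within $\|\nabla^2U\|_{P_1}/\sqrt{2d}$ of a harmonic element $Y_l$ of the same chaos. Such an element satisfies $x\cdot\nabla Y_l=rl\,Y_l$, so it is homogeneous. This proves (27). By hypercontractivity and (26), the convergence also holds in every $L^q(M)$.

**The approximate solution.** Only finitely many of the limits $\omega_l$ are positive, because $N\le Cd^C$. Define

$$
F(s)=p_2\exp(\alpha s-\alpha^2/2)\,(1-\pi(s))-p_1\pi(s),\qquad F_l=\mathbb E[F(G)H_l(G)] .
$$

The optimality conditions for (7) say that $F_l=\pi_l/\omega_l$ whenever $\omega_l>0$.

Fix $L$ larger than every index with $\omega_l>0$, and take

$$
b=\sum_{l\le L}\frac{\pi_l\,d^{rl/2}}{\mu_{j+rl}}\,Y_l .
$$

By Lemma 3 and (27), $\Psi_jb=\pi(\ell)+o(1)$.

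On synthetic samples, put $\rho=1-\pi(\ell)$. On real samples, define $\rho$ by

$$
p_1\rho+p_2\mathcal L\,(1-\pi(\ell))=\sum_{l\le L}F_lY_l .
$$

By (26) and (27),

$$
\limsup_{d\to\infty}\|\rho+\Psi_jb-z\|^2\le C\sum_{l>L}F_l^2 . \tag{28}
$$

The kernel of $\Psi_j$ is symmetric in $x$ and $w$, and $P_1=N(0,I_d)$. Lemma 3, with the two variables exchanged, gives

$$
\Psi_j^*\rho=\sum_{l\le L}F_l\,d^{-rl/2}\big(\mu_{j+rl}Y_l+o(1)\big).
$$

Let $\omega_{l,d}$ denote the value of $\omega_l$ before the limit. The $l$-th term of $t^{-1/2}(tb-\Psi_j^*\rho)$ has norm at most

$$
C\,\big|\pi_l\,\omega_{l,d}^{-1/2}-F_l\,\omega_{l,d}^{1/2}\big|+o(1)\,|F_l|\,\omega_{l,d}^{1/2}.
$$

This tends to zero in each of the three possible cases. If $\omega_l=\infty$, then $F_l=0$. If $\omega_l=0$, then $\pi_l=0$. Otherwise $F_l=\pi_l/\omega_l$.

Lemma 2 and (28) now give

$$
\limsup_{d\to\infty}\|g-\pi(\ell)\|^2\le C\sum_{l>L}F_l^2 .
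$$

Since $F(G)$ is square-integrable, the right side vanishes as $L\to\infty$. The formula for $\zeta_j$ follows from Theorem 1 and the convergence of the moments of $(z,\ell)$. ∎
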